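# GENERIC PROPERTIES OF THE COMPLEMENTARITY PROBLEM FOR DIFFERENCES OF MONOTONE MAPS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a difference of two continuous monotone maps on a closed convex subset of $\mathbf R^n$, such as the non-negative orthant. No differentiability or Lipschitz condition is imposed. We prove that, for almost every $q$, the complementarity problem or variational inequality defined by $f-q$ has finitely many solutions in each bounded set, all of non-zero index. Under Karamardian's existence condition their number is odd, provided that $n\le2$ or that the subtracted map satisfies a piecewise angle condition.

## 1

Let $X\subset\mathbf R^n$ be non-empty, closed and convex, let $f:X\to\mathbf R^n$ be continuous, and let $q\in\mathbf R^n$. We study the solutions of

$$x\in X,\qquad \langle f(x)-q,\;y-x\rangle\ge0\quad\text{for all }y\in X.\tag{1}$$

For $X=\mathbf R^n_+$ this is the complementarity problem $x\ge0$, $f(x)-q\ge0$, $\langle x,f(x)-q\rangle=0$.

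For affine $f$, the study of parity and finiteness goes back to Lemke [14] and Murty [17]. Saigal and Simon [23] proved that a generic $C^1$ map on the orthant has a discrete solution set. They also proved that the number of solutions is odd under non-degeneracy and the existence condition of Karamardian [12]. Index theorems for more general regions are given in [26]. Regularity and genericity for Lipschitz equations were developed by Shannon [24, 25] (see also [10]), and generic finiteness is known for semi-algebraic data [4, 11].

A map $g$ is *monotone* if $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y$ in its domain. Put $X_j=\{x\in X:|x|\le j\}$. We call $f$ a *difference of monotone maps*, or *d.m.*, if on each non-empty $X_j$ it can be written as $g-h$ with $g,h$ continuous and monotone. Every locally Lipschitz map is d.m., with $h$ a multiple of the identity. For $n=1$ the d.m. maps are exactly the continuous functions of locally bounded variation, so they need not be Hölder continuous or absolutely continuous.

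We prove the following for every d.m. map $f$ and Lebesgue almost every $q$.

- (a) Each bounded set contains finitely many solutions. For compact $X$, their mean number over a ball of $q$'s is bounded in terms of $n$, the radius and $\operatorname{diam}h(X)$ alone (Theorem 2.6).
- (b) Every solution has non-zero index, and so survives small continuous perturbations of $f$ (Theorem 3.4).
- (c) If $n\le2$, or if $h$ can be chosen to satisfy condition (A) of Section 3, then every index is $\pm1$, and Karamardian's condition implies that the number of solutions is odd (Theorem 3.7).

Statement (c) places no further condition on $g$, and it implies the parity theorem of [23]. We have not proved (c) for arbitrary $h$ when $n\ge3$.

When $h$ is Lipschitz, (a)–(c) follow from the Lipschitz theory by Minty's change of variables [16], and we claim no novelty in that case. When $g$ and $h$ are gradients, the finiteness in (a) is essentially contained in the work of Pokorný and Rataj [19] and Fu, Pokorný and Rataj [9] on differences of convex functions. These papers are the closest to ours. For planar gradient maps, see also Pogorelov's theory of surfaces of bounded extrinsic curvature [18, Ch. IX]. For a general d.m. map neither a Lipschitz parametrization nor a potential is available.

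Our main tool is a covering lemma for a pair of monotone maps. It is modelled on the cap coverings of convex bodies in [5] and [2], with caps replaced by convex subsets of the enlarged graphs studied in [7] and [3]. From [19] we take the idea of passing from $g+th$, $t>0$, to $g-h$ by polynomial interpolation. The proof of (b) also uses the principle that a change of index forces bifurcation [20].

## 2

This section establishes finiteness. We write $\operatorname{vol}$ for Lebesgue measure on $\mathbf R^n$. The constants $C,C_0,C_1,\dots$, and those implied by $O(\cdot)$, depend only on $n$.

In all the lemmas of this paper, $X$ is compact and $f=g-h$ with $g,h$ continuous and monotone on $X$. Adding $\alpha x$ to both maps, we may assume that, for some $\alpha>0$,

$$\langle g(x)-g(y),x-y\rangle\ge\alpha|x-y|^2.\tag{2}$$

For $\gamma=(x,a,b)\in\mathbf R^{3n}$ and $t\in\mathbf R$, put

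$$\pi_t\gamma=a+tb,\qquad Q_1(\gamma)=\langle x,a\rangle,\qquad Q_2(\gamma)=\langle x,b\rangle .$$

Let $B_i$ be the symmetric bilinear form of $Q_i$. Note that $Q_1+tQ_2$ vanishes on the kernel of $\pi_t$. For $x\in X$ define

$$G_1(\gamma)=\max_{y\in X}\langle g(y)-a,\;x-y\rangle,\qquad G_2(\gamma)=\max_{y\in X}\langle h(y)-b,\;x-y\rangle .$$

These functions are continuous and non-negative. If $N_X(x)$ is the normal cone of $X$ at $x$, then $G_1(\gamma)=0$ if and only if $a-g(x)\in N_X(x)$. One implication follows from monotonicity, and the other by letting $y$ tend to $x$ along segments. The same holds for $G_2$, $b$ and $h$.

The function $G_i+Q_i$ is a maximum of affine functions, so it is convex. Hence, for $0\le\theta\le1$,

$$G_i((1-\theta)\gamma+\theta\gamma')\le(1-\theta)G_i(\gamma)+\theta G_i(\gamma')+\theta(1-\theta)Q_i(\gamma-\gamma').\tag{3}$$

Taking $\theta=\frac12$ and using $G_i\ge0$, we get

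$$Q_i(\gamma-\gamma')\ge-2G_i(\gamma)-2G_i(\gamma').\tag{4}$$

A *box* is a product $P=W\times Y\times Z$ of compact convex sets, where $W\subset X$ and $Y$ has interior points. Fix a box, and for $\delta\ge0$ let

$$U_\delta=\{\gamma\in P:\ G_1(\gamma)\le\delta,\ G_2(\gamma)\le\delta\}.$$

**Definition 2.1.** A *$\delta$-cell* is a non-empty compact convex set $S\subset U_\delta$ such that $Q_i(\gamma-\gamma')\le\delta$ for all $\gamma,\gamma'\in S$ and $i=1,2$.

**Lemma 2.2.**

- (i) *If $S\subset U_\delta$ is non-empty and $Q_1,Q_2\le\delta$ on $S-S$, then the closed convex hull of $S$ is a $5\delta$-cell.*
- (ii) *If $S$ is an $L\delta$-cell, $L\ge1$, and $\gamma\in S\cap U_\delta$, then $\gamma+(S-\gamma)/(2L)$ is a $2\delta$-cell.*
- (iii) *If $S$ is a $\delta$-cell, then $|B_i(v,v')|\le5\delta$ for $v,v'\in S-S$.*

*Proof.* For a convex combination $\bar\gamma=\sum\theta_j\gamma_j$ of points of $S$, let

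$$\sigma=\sum_j\theta_jQ_i(\gamma_j)-Q_i(\bar\gamma)=\tfrac12\sum_{j,k}\theta_j\theta_kQ_i(\gamma_j-\gamma_k).$$

In case (i) we have $-2\delta\le\sigma\le\delta/2$, by (4). Convexity gives $G_i(\bar\gamma)\le\delta+\sigma$. For a second combination,

$$Q_i(\bar\gamma-\bar\gamma')=\sum_{j,k}\theta_j\theta_k'Q_i(\gamma_j-\gamma_k')-\sigma-\sigma'\le5\delta .$$

This proves (i). Part (ii) follows from (3). For (iii), use

$$2B_i(\gamma_1-\gamma_2,\gamma_3-\gamma_4)=Q_i(\gamma_1-\gamma_4)+Q_i(\gamma_2-\gamma_3)-Q_i(\gamma_1-\gamma_3)-Q_i(\gamma_2-\gamma_4),$$

where each value of $Q_i$ lies in $[-4\delta,\delta]$. ∎

By John's theorem, each non-empty compact convex $S\subset\mathbf R^{3n}$ satisfies

$$c+\mathcal E\subset S\subset c+3n\,\mathcal E\tag{5}$$

for some point $c$ and some possibly degenerate ellipsoid $\mathcal E$ centred at $0$. Fix such a choice for each $S$. We call $c$ the *centre* of $S$, and $c+\frac12\mathcal E$ its *core*. Put

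$$T=\{1,2,\dots,4n+1\},\qquad V_t(S)=\operatorname{vol}(\pi_tS),\qquad V(S)=\max_{t\in T}V_t(S).$$

**Lemma 2.3.** *If $I\subset T$ has $2n+1$ elements and $-2\le t\le4n+1$, then $V_t(S)\le C_0\max_{j\in I}V_j(S)$.*

*Proof.* Let $\mathcal E$ be the image of the unit ball under a linear map $M$. Then $V_t(\mathcal E)^2$ is a constant multiple of $\det(\pi_tMM^*\pi_t^*)$, a polynomial in $t$ of degree at most $2n$. Apply Lagrange interpolation at the points of $I$, and then (5). ∎

**Lemma 2.4.** *For every $\delta>0$ there are finitely many $C_1\delta$-cells $R_k$ such that each $\delta$-cell is contained in one of them, and*

$$\sum_kV(R_k)\le C\sum_{t\in T}\operatorname{vol}(\pi_tU_{2\delta}).\tag{6}$$

*Proof.* (a) We first find $L=L(n)$ with the following property. If $S,S'$ are $2\delta$-cells whose cores have intersecting images under some $\pi_t$, $t\in T$, then

$$Q_i(\eta-\eta')\le L\delta\qquad(\eta\in S,\ \eta'\in S',\ i=1,2).\tag{7}$$

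Let $Q=Q_1+tQ_2$ and $B=B_1+tB_2$. Choose $\gamma,\gamma'$ in the two cores so that $w=\gamma-\gamma'$ lies in $\ker\pi_t$. Then $Q(w)=0$. Let $v\in\frac12\mathcal E$ and $v'\in\frac12\mathcal E'$, so that $\gamma\pm v\in S$ and $\gamma'\pm v'\in S'$.

By (4), the four numbers $Q(w\pm v\pm v')$ are at least $-C\delta$. Their mean is $Q(v)+Q(v')=O(\delta)$, so all four are $O(\delta)$. Taking signed sums shows that $B(w,v)$, $B(w,v')$ and $B(v,v')$ are $O(\delta)$. Every $\eta-\eta'$ has the form $w+(6n+1)(v-v')$, and therefore $Q(\eta-\eta')=O(\delta)$. Since both $Q_i(\eta-\eta')$ are at least $-8\delta$, (7) follows.

(b) We now select cells greedily. Let $\Lambda_1=U_\delta$. If $\Lambda_k\ne\emptyset$, choose a $2\delta$-cell $S_k$ meeting $\Lambda_k$ for which $V(S_k)$ is at least half the supremum of $V$ over all such cells. Put

$$D_k=\{\gamma\in\Lambda_k:\ Q_i(\gamma-\eta)\le L\delta\text{ for all }\eta\in S_k,\ i=1,2\},\qquad\Lambda_{k+1}=\Lambda_k\setminus D_k .$$

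For $l>k$, the cell $S_l$ contains a point of $\Lambda_k\setminus D_k$. By (a), the cores of $S_k$ and $S_l$ have disjoint images under every $\pi_t$, $t\in T$. Thus

$$\sum_kV(S_k)\le(6n)^n\sum_{t\in T}\operatorname{vol}(\pi_tU_{2\delta}).\tag{8}$$

Since $G_1$ is uniformly continuous on $P$, there is a $\theta>0$ such that $\{x\}\times(a+\theta(Y-a))\times\{b\}$ is a $2\delta$-cell for every $(x,a,b)\in U_\delta$. So $V(S_k)\ge\frac12\theta^n\operatorname{vol}Y>0$. By (8) the selection stops, and the sets $D_k$ partition $U_\delta$.

(c) Let $S$ be a $\delta$-cell whose centre $c$ lies in $D_k$. For $\eta\in S_k$ and $v\in\mathcal E$, the two numbers $Q_i(c-\eta\pm v)$ are at least $-6\delta$. Their mean is $Q_i(c-\eta)+Q_i(v)=O(\delta)$. Hence $B_i(c-\eta,v)=O(\delta)$, and so $Q_i(c+3nv-\eta)=O(\delta)$. By Lemma 2.2(i), $H=\operatorname{conv}(S\cup S_k)$ is a $C\delta$-cell. Shrinking it about $c\in\Lambda_k$ as in Lemma 2.2(ii), and using the choice of $S_k$, we obtain $V(H)\le CV(S_k)$.

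Call $t\in T$ *good* for $k$ if $V_t(S_k)\ge V(S_k)/C_0$. By Lemma 2.3, at most $2n$ values fail to be good, so at least $2n+1$ are good. Let $c_k,\mathcal E_k$ be the centre and ellipsoid of $S_k$. For good $t$, the convex set $\pi_tH$ contains the non-degenerate ellipsoid $\pi_t(c_k+\mathcal E_k)$ and has at most $C$ times its volume. The convex hull of the unit ball and a point of norm $\rho$ has volume at least $\rho/C$. Consequently,

$$\pi_tS\subset\pi_tH\subset\pi_t(c_k+C_2\mathcal E_k)\qquad\text{for good }t.\tag{9}$$

(d) Let $R_k$ be the closed convex hull of the union of all $\delta$-cells with centre in $D_k$. By (9) and Lemma 2.3, $V(R_k)\le CV(S_k)$. Together with (8), this gives (6).

It remains to show that $R_k$ is a $C_1\delta$-cell. Let $\gamma_1,\gamma_2$ belong to the union. Fix a good $t$, and define $Q,B$ as in (a). By (9),

$$\gamma_j=c_k+v_j+w_j,\qquad v_j\in C_2\mathcal E_k,\quad w_j\in\ker\pi_t .$$

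For $v\in\mathcal E_k$, Lemma 2.2(iii), applied to the cells $H$ of (c), shows that $B(\gamma_j-c_k,v)$ and $B(v_j,v)$ are $O(\delta)$. So $B(w_j,v)=O(\delta)$. Since $Q(w_1-w_2)=0$,

$$Q(\gamma_1-\gamma_2)=Q(v_1-v_2)+2B(w_1-w_2,v_1-v_2)=O(\delta).$$

By (4), each $Q_i(\gamma_1-\gamma_2)$ is $O(\delta)$. Lemma 2.2(i) completes the proof. ∎

Next we express (1) as an equation, using Robinson's normal map [22]. Let $\Pi$ be the nearest point projection onto $X$, and define

$$\gamma(z)=\bigl(\Pi z,\ z-\Pi z+g(\Pi z),\ h(\Pi z)\bigr),\qquad\Phi_t(z)=\pi_t\gamma(z).$$

Both $G_i$ vanish at $\gamma(z)$. The formulas $x=\Pi z$ and $z=x+q-f(x)$ give a bijection between the solutions of (1) and those of $\Phi_{-1}(z)=q$.

For each $t$, the map $\Phi_t-\mathrm{id}$ is bounded. So $\Phi_t$ is proper, has degree $1$ on large balls, and is onto. If $x=\Pi z$ and $x'=\Pi z'$, then

$$\langle\Phi_t(z)-\Phi_t(z'),x-x'\rangle\ge\alpha|x-x'|^2+t\langle h(x)-h(x'),x-x'\rangle.\tag{10}$$

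For $t\ge0$, the equality $\Phi_t(z)=\Phi_t(z')$ therefore forces $x=x'$ and then $z=z'$. Thus $\Phi_t$ is a homeomorphism for $t\ge0$, and we can define Radon measures

$$m_t(E)=\operatorname{vol}\Phi_t(E)\quad(t\ge0),\qquad m=\sum_{t\in T}m_t .$$

**Lemma 2.5.** *Let $-2\le s\le0$. Then $\Phi_s$ maps $m$-null sets to Lebesgue null sets. For compact $E$, the function $q\mapsto\#(E\cap\Phi_s^{-1}(q))$ is Borel, and its integral is at most $Cm(E)$.*

*Proof.* In any box, the points of $U_0$ are $\delta$-cells. Apply Lemmas 2.3 and 2.4, and let $\delta\downarrow0$. By compactness the sets $\pi_tU_{2\delta}$ decrease to $\pi_tU_0$, so

$$\operatorname{vol}(\pi_sU_0)\le C\sum_{t\in T}\operatorname{vol}(\pi_tU_0).\tag{11}$$

Fix $\varepsilon>0$. Use a grid of closed cubes to cut $X$ into pieces $W$ such that $W$, $g(W)$ and $h(W)$ have diameter at most $\varepsilon$. Let $Z_W$ be a closed ball of radius $\varepsilon$ centred at a point of $h(W)$. Let $Y$ run through a grid of closed cubes of side $\varepsilon$. The finitely many boxes $W\times Y\times Z_W$ that meet $\gamma(E)$ cover it.

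In one of these boxes, a point of $U_0$ has the form $(x,g(x)+u_1,h(x)+u_2)$ with $u_1,u_2\in N_X(x)$. For $t\in T$, its image under $\pi_t$ is $p=\Phi_t(z')$, where $z'=x+u_1+tu_2$. If the box contains $\gamma(z)$ with $z\in E$, then $x-\Pi z$, $u_1-(z-\Pi z)$ and $u_2$ are all $O(\varepsilon)$. So $z'$ lies within $C\varepsilon$ of $E$.

A given $p$ arises from at most $C$ boxes. Indeed, $p$ determines $z'$ and $x$, which leaves at most $2^n$ choices of $W$. For each of these, $Y$ must meet the ball $p-tZ_W$. Summing (11) over the boxes and letting $\varepsilon\downarrow0$ gives

$$\operatorname{vol}\Phi_s(E)\le Cm(E).\tag{12}$$

This inequality extends to $\sigma$-compact sets. In particular it holds for open sets, which proves the first assertion.

Finally, let $D$ run through the half-open dyadic cubes of one generation. The sum of the indicator functions of the sets $\Phi_s(E\cap D)$ has integral at most $Cm(E)$. As the cubes are refined, this sum increases to the counting function. ∎

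**Theorem 2.6.** *Let $f$ be d.m. on a closed convex set $X$. For almost every $q$, problem (1) has finitely many solutions in each bounded set.*

*If $X$ is compact and $f=g-h$ with $g,h$ continuous and monotone, then the number $N(q)$ of solutions satisfies*

$$\int_{|q-q_0|\le r}N(q)\,dq\le C\,\bigl(r+\operatorname{diam}h(X)\bigr)^n\tag{13}$$

*for all $q_0$ and all $r>0$.*

*Proof.* Suppose first that $X$ is compact and (2) holds. Let $E$ be the preimage under $\Phi_{-1}$ of the ball in (13). Since $\Phi_t=\Phi_{-1}+(t+1)h\circ\Pi$, the set $\Phi_t(E)$ has diameter at most $2r+(t+1)\operatorname{diam}h(X)$. Lemma 2.5 now gives (13). If (2) fails, add $\alpha x$ to $g$ and $h$ and let $\alpha\downarrow0$.

For general $X$, a solution with $|x|\le j$ also solves the problem on $X_j$. Apply the compact case to each non-empty $X_j$, $j=1,2,\dots$ ∎

**Remark 2.7.** For $n=1$ the class of maps cannot be enlarged if $N$ is to be locally integrable. Indeed, for continuous $f$ on a compact interval, $N(q)\ge\#f^{-1}(q)$. By Banach's theorem [1], the integral of $\#f^{-1}(q)$ is the total variation of $f$. So local integrability of $N$ forces $f$ to be d.m.

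## 3

We turn to the indices of the solutions. For bounded open $\Omega$ and $q\notin\Phi(\partial\Omega)$, let $\deg(\Phi,\Omega,q)$ be the Brouwer degree. We use its additivity and homotopy invariance, and the following two facts about a Lipschitz map $\Phi:\mathbf R^n\to\mathbf R^n$ (see [6, 8]).

(D.1) If $\eta$ is continuous, with compact support disjoint from $\Phi(\partial\Omega)$, then

$$\int_\Omega\eta(\Phi(z))\det D\Phi(z)\,dz=\int\eta(q)\deg(\Phi,\Omega,q)\,dq .$$

(D.2) (Area formula.) For Borel $E$, we have $\int_E|\det D\Phi|\,dz=\int\#(E\cap\Phi^{-1}(q))\,dq$.

If $z$ is isolated in its fibre $\Phi^{-1}(\Phi(z))$, its *index* is $\deg(\Phi,\omega,\Phi(z))$ for a small open set $\omega\ni z$. The index of an isolated solution $x$ of (1) is that of $z=x+q-f(x)$ for the map $\mathrm{id}-\Pi+f\circ\Pi$. When $|x|<j$, it is the same for $X$ and for $X_j$, because the two projections agree near $z$.

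The first lemma provides a substitute for the Jacobian of $\Phi_t$.

**Lemma 3.1.** *There are polynomials $J_z(t)$ of degree at most $n$, with bounded Borel coefficients in $z$, which have the following properties.*

- (i) *For $t\ge0$, $dm_t=J_z(t)\,dm$. In particular, $J_z\not\equiv0$ for $m$-almost every $z$.*
- (ii) *For every real $t$, every bounded open $\Omega$, and every Borel set $A$ disjoint from $\Phi_t(\partial\Omega)$,*

$$\int_{\Omega\cap\Phi_t^{-1}(A)}J_z(t)\,dm(z)=\int_A\deg(\Phi_t,\Omega,q)\,dq.\tag{14}$$

*Proof.* Let $\rho$ be a smooth probability density on the affine hull of $X$, supported in $X$. Put

$$g_k(x)=\int g\bigl((1-\tfrac1k)x+\tfrac1ky\bigr)\rho(y)\,dy\qquad(k\ge2),$$

and define $h_k$ likewise. These maps are Lipschitz and monotone, and they converge uniformly to $g,h$. Each $g_k$ satisfies (2) with $\alpha/2$. Let $\Phi^k_t$ be the corresponding normal maps.

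For $t\ge0$, $\Phi^k_t$ is a homeomorphism of degree $1$. By (D.1), every continuous $\chi$ with compact support satisfies

$$\int\chi\det D\Phi_t^k\,dz=\int\chi\circ(\Phi_t^k)^{-1}\,dq\ \longrightarrow\ \int\chi\circ\Phi_t^{-1}\,dq=\int\chi\,dm_t .$$

Here the inverses converge pointwise and stay a bounded distance from the identity. So the measures $\det D\Phi_t^k\,dz$ are non-negative and converge weakly to $m_t$.

Let $\ell_1,\dots,\ell_{n+1}$ be the Lagrange polynomials for the nodes $1,\dots,n+1$. For every real $t$ we have $\det D\Phi^k_t=\sum_j\ell_j(t)\det D\Phi^k_j$. Hence the measures $\det D\Phi_t^k\,dz$ have locally bounded variation, uniformly in $k$, and converge weakly to $J_z(t)\,dm$, where

$$J_z(t)=\sum_{j=1}^{n+1}\ell_j(t)\frac{dm_j}{dm}(z).$$

This proves (i), since it gives $\sum_{t\in T}J_z(t)=1$ almost everywhere.

Let $\eta$ be as in (D.1) for $\Phi_t$. For large $k$, the degrees of $\Phi_t^k$ and $\Phi_t$ agree on the support of $\eta$. The functions $1_\Omega\cdot\eta\circ\Phi_t^k$ are then continuous and converge uniformly. Passing to the limit in (D.1), we see that the two sides of (14) define the same measure on the complement of $\Phi_t(\partial\Omega)$. ∎

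**Lemma 3.2.** *For all but countably many $t\in[-2,0]$, the following holds for $m$-almost every $z$. Every open set $\omega\ni z$ of sufficiently small diameter satisfies*

$$\Phi_t(z)\in\Phi_t(\partial\omega)\qquad\text{or}\qquad\deg(\Phi_t,\omega,\Phi_t(z))\ne0 .$$

*Proof.* Almost every $z$ lies in at most $n$ of the sets $\{z:J_z(t)=0\}$. So only countably many of these sets have positive measure. Fix any other $t$.

Let $\mathcal O$ be the countable family of finite unions of rational open balls. The fibres of $\Phi_t$ are compact. Thus $\{z\}$ is a component of its fibre exactly when $z$ lies in arbitrarily small sets $\Omega\in\mathcal O$ whose boundary misses the fibre. Let $F$ be the set of such $z$, with the isolated points of non-zero index removed. This description and Lemma 2.5 show that $F$ is Borel.

The conclusion holds at isolated points of non-zero index. It also holds if $z$ lies in a non-trivial component of its fibre, because that component meets $\partial\omega$ for small $\omega$. So it suffices to prove $m(F)=0$.

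Otherwise $F$ contains a compact set $F'$ of positive measure on which $J_z(t)$ has one strict sign, say positive. Choose an open set $O\supset F'$ with

$$\int_{O\setminus F'}|J_z(t)|\,dm<\int_{F'}J_z(t)\,dm.\tag{15}$$

For $\Omega\in\mathcal O$ with $\Omega\subset O$, let $A_\Omega$ consist of those $q\in\Phi_t(F')$ such that

- $q\notin\Phi_t(\partial\Omega)\cup\Phi_t(F'\setminus\Omega)$, and
- either $\Phi_t^{-1}(q)$ is infinite or $\deg(\Phi_t,\Omega,q)=0$.

These Borel sets cover $\Phi_t(F')$. To see this, cover $F'\cap\Phi_t^{-1}(q)$ by finitely many small members of $\mathcal O$ whose boundaries miss the fibre, and take their union. If the fibre is finite, we can arrange that this union contains no other point of it, and then the degree is zero.

Shrink the sets $A_\Omega$ to a Borel partition of $\Phi_t(F')$. Almost every fibre is finite by Lemma 2.5, so the right side of (14) vanishes for each pair $(\Omega,A_\Omega)$. But the sets $\Omega\cap\Phi_t^{-1}(A_\Omega)$ are disjoint, lie in $O$, and cover $F'$. By (15), the left sides have a positive sum, a contradiction. ∎

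**Lemma 3.3.** *For each $\kappa\ge1$ there is a $\tau=\tau(n,\kappa)\in(0,1)$ with the following property. For every non-empty compact convex $R\subset\mathbf R^{3n}$, the compact set*

$$R^\#=\{\pi_{-1}(\gamma+v):\ \gamma\in R,\ v\in\kappa(R-R),\ \pi_tv=0\text{ for some }t\text{ with }|t+1|\le\tau\}$$

*has volume at most $CV(R)$. The constant $C$ does not depend on $\kappa$.*

*Proof.* Take $c,\mathcal E$ as in (5) for $R$, and let $\mathcal E$ be the image of the unit ball under $M$. We always have $R^\#\subset\pi_{-1}(c+9n\kappa\mathcal E)$. This settles the case $V_{-1}(\mathcal E)\le\kappa^{-n}V(\mathcal E)$.

In the other case, let $\mu(t)$ be the vector of $n\times n$ minors of $\pi_tM$, multiplied by a constant so that $\max_{t\in T}|\mu(t)|=1$. Then $|\mu(-1)|>\kappa^{-n}$. The entries of $\mu$ are polynomials of degree at most $n$, so $|\mu(t)-\mu(-1)|\le C|t+1|$ on $[-2,0]$.

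The kernel of a matrix of rank $n$ is a uniformly continuous function of its vector of minors normalized to unit length, because the Grassmannian is compact. So we can choose $\tau(n,\kappa)$ such that, for $|t+1|\le\tau$, every $u\in\ker(\pi_tM)$ lies within $|u|/\kappa$ of $\ker(\pi_{-1}M)$.

A vector $v$ in the definition of $R^\#$ equals $Mu$ for such a $u$, with $|u|\le6n\kappa$. Therefore $\pi_{-1}v\in6n\,\pi_{-1}\mathcal E$, and $R^\#\subset\pi_{-1}(c+9n\mathcal E)$. Now apply Lemma 2.3. ∎

**Theorem 3.4.** *Let $f$ be d.m. on a closed convex set $X$. For almost every $q$, every solution of (1) is isolated and has non-zero index.*

*Proof.* By passing to the sets $X_j$, we may assume that $X$ is compact and that (2) holds. Suppose the theorem fails. By Theorem 2.6 there are an open ball $\Omega$ and a compact set $A$ of positive volume, disjoint from $\Phi_{-1}(\partial\Omega)$, such that each $q\in A$ has exactly one preimage in $\Omega$, and this preimage has index $0$. Let $E=\Omega\cap\Phi_{-1}^{-1}(A)$, and fix a box $P\supset\gamma(\overline\Omega)$.

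We may assume $C_1\ge1$ in Lemma 2.4. Put $\lambda=13C_1$, and fix a positive integer $\nu$. Take $\tau$ from Lemma 3.3 with $\kappa=\lambda^\nu$. Choose $t\in(-1,-1+\tau)$ to which Lemma 3.2 applies. Call $z'$ a *partner* of $z$ if $\Phi_s(z')=\Phi_s(z)$ for some $s\in[-1,t]$.

(a) Let $z\in E$ satisfy the conclusion of Lemma 3.2. Then every sufficiently small open set $\omega\ni z$ has a partner of $z$ on its boundary. Otherwise the homotopy $\Phi_s-\Phi_s(z)$ would have no zero on $\partial\omega$, and would give

$$\deg(\Phi_t,\omega,\Phi_t(z))=\deg(\Phi_{-1},\omega,\Phi_{-1}(z))=0 .$$

Let $d(z,z')=\max_iQ_i(\gamma(z)-\gamma(z'))$. Apply this observation to

$$\omega_j=\{z':\ |z'-z|<r,\ d(z,z')<\lambda^j\delta\},\qquad j=1,\dots,\nu,$$

where $r=r(z)$ is small and fixed. We obtain partners $z_j\in\partial\omega_j\subset\Omega$.

By (2), $\alpha|\Pi z_j-\Pi z|^2\le\lambda^\nu\delta$. Moreover, $z_j-z$ is the difference of the values of $\mathrm{id}-g-sh$ at $\Pi z_j$ and $\Pi z$, for some $s\in[-1,t]$. So for all sufficiently small $\delta$ we have $|z_j-z|<r$, and consequently

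$$d(z,z_j)=\lambda^j\delta\qquad(j=1,\dots,\nu).\tag{16}$$

(b) Fix such a $\delta$, and let $R_k$ be the cells of Lemma 2.4. Write $\gamma=\gamma(z)$, $\gamma_j=\gamma(z_j)$ and $v_j=\lambda^{-j}(\gamma-\gamma_j)$. By (3) and (16), the segment from $\gamma_j$ to $\gamma_j+v_j$ is a $\delta$-cell. It therefore lies in some $R_{k(j)}$. The vector $\gamma-\gamma_j$ belongs to $\kappa(R_{k(j)}-R_{k(j)})$ and to the kernel of some $\pi_s$ with $|s+1|\le\tau$. Hence $\Phi_{-1}(z)\in R_{k(j)}^\#$.

The numbers $k(1),\dots,k(\nu)$ are distinct. For if $k(j)=k(l)$ with $j<l$, then Lemma 2.2(iii) gives, for $i=1,2$,

$$\begin{aligned}Q_i(\gamma-\gamma_l)&=Q_i(\gamma-\gamma_j)+2\lambda^jB_i(v_j,\gamma_j-\gamma_l)+Q_i(\gamma_j-\gamma_l)\\&\le\lambda^j\delta+10C_1\lambda^j\delta+C_1\delta<\lambda^l\delta,\end{aligned}$$

which contradicts (16).

(c) Let $\psi_\delta$ be the sum of the indicator functions of the sets $R_k^\#$. We have shown that, for $m$-almost every $z\in E$, $\psi_\delta(\Phi_{-1}(z))\ge\nu$ for all small $\delta$. By Lemma 2.5, $\liminf_{l\to\infty}\psi_{1/l}\ge\nu$ almost everywhere on $A$. Fatou's lemma, Lemma 3.3 and (6) give

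$$\nu\operatorname{vol}A\le C\sum_{j\in T}\operatorname{vol}(\pi_jP).$$

The right side does not depend on $\nu$. Letting $\nu\to\infty$ contradicts $\operatorname{vol}A>0$. ∎

To obtain parity, we exclude indices of absolute value at least $2$. In the plane this is a classical topological fact (see [21]), for which we give a short proof.

**Lemma 3.5.** *Let $\Phi:\mathbf R^2\to\mathbf R^2$ be continuous. Only countably many $q$ have an isolated preimage whose index has absolute value at least $2$.*

*Proof.* For such a $q$ there are rational open discs $D$ and $O\ni q$ such that $O$ misses $\Phi(\partial D)$, the degree on $O$ is a constant $k$ with $|k|\ge2$, and $q$ has a single preimage in $D$. It suffices to show that each pair $(D,O)$ serves at most one $q$.

Suppose it serves $q_1\ne q_2$, with preimages $z_1,z_2$. Then $\Phi$ maps $\overline D\setminus\{z_1,z_2\}$ into $\mathbf R^2\setminus\{q_1,q_2\}$. Take standard free generators $a_1,a_2$ and $b_1,b_2$ of the two fundamental groups, with $a_1a_2$ and $b_1b_2$ encircling both punctures. The images of $a_1$, $a_2$ and $a_1a_2$ are conjugate to $b_1^k$, $b_2^k$ and $(b_1b_2)^k$. So $u^kv^k=w^k$ for some $w$ and some conjugates $u,v$ of $b_1,b_2$.

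By the theorem of Lyndon and Schützenberger [15], such an equation in a free group, with $|k|\ge2$, forces $u$ and $v$ to be powers of one element. This is impossible, since their images in $\mathbf Z^2$ are independent. ∎

In arbitrary dimension we use the following angle condition on $h$.

(A) The domain of $h$ is a countable union of sets $W_j$, with constants $L_j$, such that for $x,y\in W_j$,

$$|h(x)-h(y)|\,|x-y|\le L_j\bigl(\langle h(x)-h(y),x-y\rangle+|x-y|^2\bigr).$$

A monotone $h$ satisfies (A) if it is Lipschitz on each of countably many sets covering its domain. This includes everywhere differentiable maps and semi-algebraic maps. Condition (A) also holds for the $\delta$-monotone maps of [13], and for every monotone $h$ when $n=1$. It is preserved when $\alpha x$ is added to $h$.

**Lemma 3.6.** *If $h$ satisfies (A), then for almost every $q$ all solutions of (1) have index $\pm1$.*

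*Proof.* By continuity we may take the sets $W_j$ closed, and then replace them by disjoint Borel subsets with the same union. Use the coordinate $w=\Phi_1(z)$, and put $x(w)=\Pi z$ and $\beta(w)=h(x(w))$. Then

$$\Psi_t(w):=\Phi_t(z)=w+(t-1)\beta(w).$$

By (A) and (10), $\beta$ is Lipschitz on each set $x^{-1}(W_j)$. Extend it from that set to a Lipschitz map $\beta_j$ on $\mathbf R^n$. For almost every $w\in x^{-1}(W_j)$, define the polynomial $\Delta_w(t)=\det(\mathrm{id}+(t-1)D\beta_j(w))$.

For $t\ge0$ the map $\Psi_t$ is injective. So (D.2), applied on each piece, gives $dm_t=|\Delta_w(t)|\,dw$ in this coordinate. In particular, $m$ and $m_1$ have the same null sets. By Lemma 3.1(i), for almost every $w$ we have $|\Delta_w(t)|=J_z(t)/J_z(1)$ for all rational $t\ge0$. Since $\Delta_w(t)>0$ near $t=1$, the polynomials $\Delta_w$ and $J_z/J_z(1)$ coincide. Thus

$$J_z(-1)\,dm=\Delta_w(-1)\,dw .$$

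By (D.2), the set where $\Delta_w(-1)$ is zero or undefined has a null image under $\Psi_{-1}$. Combining (D.2) with (14), we find that for almost every $q$ and every rational ball $\Omega$ with $q\notin\Phi_{-1}(\partial\Omega)$,

$$\deg(\Phi_{-1},\Omega,q)=\sum_{z\in\Omega\cap\Phi_{-1}^{-1}(q)}\operatorname{sgn}\Delta_{\Phi_1(z)}(-1),$$

where each term is $\pm1$. Almost every fibre is finite, so we may choose $\Omega$ to isolate any one of its points. ∎

In our setting, Karamardian's existence condition [12] takes the following form.

(K) For some compact $X'\subset X$, each $x\in X\setminus X'$ admits a $y\in X'$ with $\langle f(x)-q,\;y-x\rangle<0$.

It holds automatically when $X$ is compact.

**Theorem 3.7.** *Let $f$ be d.m. on a closed convex set $X\subset\mathbf R^n$. Suppose that $n\le2$, or that on each non-empty $X_j$ the decomposition $f=g-h$ can be chosen with $h$ satisfying (A). Then for almost every $q$:*

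- (i) *every solution of (1) is isolated and has index $\pm1$;*
- (ii) *if (K) holds, the number of solutions of (1) is finite and odd.*

*Proof.* On each $X_j$, assertion (i) follows from Lemma 3.6 when (A) holds, which includes $n=1$. For $n=2$ it follows from Theorem 3.4 and Lemma 3.5. Discarding the union of the exceptional sets over all $j$ proves (i).

Now assume (K), and choose $j$ so that $X'$ lies in the open ball of radius $j$. By (K), all solutions on $X$ and all solutions on $X_j$ lie in $X'$. By convexity, a solution on $X_j$ with $|x|<j$ is a solution on $X$. So the two problems have the same solutions.

These solutions are isolated and form a compact set, so they are finite in number. Their indices add up to the degree of $\Phi_{-1}$, formed on $X_j$, over a large ball. That degree is $1$. Each index is $\pm1$, so the number of solutions is odd. ∎

**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, suppose that $0\in X$ and that $\langle f(x),x\rangle/|x|\to\infty$ as $|x|\to\infty$ in $X$. Then (1) has an odd number of solutions for almost every $q$.*

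*Proof.* Condition (K) holds for every $q$, with $y=0$ and $X'=X_j$ for large $j$. ∎

For example, the corollary applies on $\mathbf R_+^n$ to $f(x)=g(x)+\ell(x)-(x_1^\theta,\dots,x_n^\theta)$, where $0<\theta<1$, $\ell$ is bounded and locally Lipschitz, and $g$ is any continuous map satisfying (2).

**Remark 3.9.** Theorem 3.5 of [23] is a consequence of Theorem 3.7. Let $f$ be $C^1$ on the orthant and satisfy (K) at $q=0$, and choose $X_j$ as in the last proof. The non-degeneracy conditions of [23] make $\Phi_{-1}$ a local diffeomorphism at each of its zeros. The number of solutions on $X_j$ is then constant for $q$ near $0$, and so it is odd.

For an arbitrary d.m. map with $n\ge3$, Theorem 3.4 and the last part of the proof of Theorem 3.7 show that, for almost every $q$ satisfying (K), there are finitely many solutions, with non-zero indices adding up to $1$. We do not know whether an index of absolute value at least $2$ can occur for a set of $q$ of positive measure.
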